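# Bousquet's Inequality for Sampling Without Replacement and Its Applications to Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove Bousquet's form of Talagrand's inequality for sampling without replacement. Split $n$ points uniformly at random into $u$ test points and $m$ training points. The supremum of the test–train gap over a bounded class then satisfies, around its own expectation, the Bennett bound of an i.i.d. empirical process with sample size $um/n$. The only change is a factor $1+8/n$ in the variance. The bound contains the exact finite-population correction, and its three constants are asymptotically optimal. We also prove a lower-tail bound with the same variance factor.

This sharpens the concentration theorem of Yang (2026) and the Bennett-type inequality of Polaczyk (2023), both of which involve the squared function class and large constants. On some classes the gain is polynomial in $n$. The proof replaces the modified log-Sobolev inequality by an entropy factorization in terms of skewed relative entropies. As consequences we obtain a transductive excess-risk bound with one fixed point and small explicit constants, and a spectral bound for the kernel discrepancy between test and training features.

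## 1 Introduction

In transductive learning, a fixed collection of points is split at random, the labels of one part are revealed, and the labels of the other part must be predicted. Fast rates for this problem come from localization [2, 18], which needs a variance-sensitive concentration inequality for suprema. The inductive benchmark is Bousquet's version [4] of Talagrand's inequality [17]. For $s$ i.i.d. observations and centered functions with envelope $b$ and variance at most $\sigma^2$, with probability at least $1-e^{-x}$,

$$\textsf{Sup}\le \mathbb E\,\textsf{Sup}+\sqrt{\frac{2(\sigma^2+2b\,\mathbb E\,\textsf{Sup})x}{s}}+\frac{bx}{3s}.\tag{1.1}$$

We ask whether (1.1) holds, with its constants, when the sample is drawn without replacement.

Tolstikhin, Blanchard and Kloft [18] transferred (1.1) to this setting by Hoeffding's comparison principle [8]. Their bound is centered at the larger expectation for sampling *with* replacement and has no finite-population correction. They asked whether deviations from the true expectation can be controlled as in the i.i.d. case for all sample sizes [18, Section 3.2].

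Polaczyk [14] proved Bernstein- and Bennett-type bounds around the true expectation, with the expected supremum of a sum of squares as variance parameter. Most recently, Yang [20, Theorem 4.1], improving on [19], bounded the test–train supremum $g$ of a class $\mathcal H$ by

$$g\le\mathbb Eg+\sqrt{\frac{219\,\sigma^2x}{\min\{u,m\}}}+\mathcal O\Big(\textsf{Complexity of }\mathcal H^2+\frac{x}{\min\{u,m\}}\Big),\tag{1.2}$$

where $\mathcal H^2=\{h^2:h\in\mathcal H\}$. Both works use modified log-Sobolev inequalities and treat the upper tail only.

Our main result, Theorem 4.1, is the counterpart of (1.1). Put $n_e=um/n$. For all $u,m\ge2$, with probability at least $1-e^{-x}$,

$$g\le\mathbb Eg+\sqrt{\Big(1+\frac8n\Big)\frac{2(\sigma^2+2b\,\mathbb Eg)x}{n_e}}+\frac{bx}{3n_e}.\tag{1.3}$$

No squared class and no with-replacement quantity appears. The theorem also gives the Poisson-type tail and a lower tail. Proposition 4.2 shows that the upper-tail constants are asymptotically optimal. Theorems 4.4 and 4.5 derive local-complexity and excess-risk bounds, and Section 5 gives an application to kernels.

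### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $\bar A=[n]\setminus A$ and $h(A)=\sum_{i\in A}h(i)$. The indicator of $A$ is $\mathbf 1_A$, the point mass at $i$ is $\delta_i$, and $\mathrm{KL}$ is relative entropy. We use

$$\phi(\lambda)=e^\lambda-\lambda-1,\qquad\phi^*(y)=(1+y)\log(1+y)-y .$$

The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 Problem Setup of Transductive Learning

We use the setup of [18, 20]. The full sample $((\mathbf x_i,y_i))_{i\le n}$ is fixed, and $n=u+m$ with $u,m\ge2$. The test set $Z$ is a uniformly random $u$-element subset of $[n]$, and $\bar Z$ is the training set.

For $h:[n]\to\mathbb R$, let $\mathcal L_u(h)$, $\mathcal L_m(h)$ and $\mathcal L_n(h)$ be its averages over $Z$, $\bar Z$ and $[n]$. Put $h^\circ=h-\mathcal L_n(h)$ and $V_n(h)=\mathcal L_n((h^\circ)^2)$.

A predictor $f$ in a class $\mathcal F$ has losses $\ell_f(i)=\ell(f(\mathbf x_i),y_i)$. Its excess risk is

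$$\mathcal E(f)=\mathcal L_u(\ell_f)-\inf_{f'\in\mathcal F}\mathcal L_u(\ell_{f'}).$$

## 3 Summary of Main Results

### 3.1 Basic Definitions

The test–train supremum of a nonempty bounded class $\mathcal H$ is

$$g(\mathcal H,Z)=\sup_{h\in\mathcal H}\big(\mathcal L_u(h)-\mathcal L_m(h)\big).$$

Define the effective sample size and the correction factor by

$$n_e=\frac{um}{n},\qquad\gamma_n=1+\frac8n .$$

Then $\frac12\min\{u,m\}\le n_e<\min\{u,m\}$. Since $h^\circ(\bar Z)=-h^\circ(Z)$,

$$n_e\,g(\mathcal H,Z)=F(Z),\qquad\text{where }F(A):=\sup_{h\in\mathcal H}h^\circ(A).\tag{3.1}$$

So statements about $g$ are statements about the usual empirical process of a sample drawn without replacement.

**Definition 3.1** ([2]). A function $\psi:[0,\infty)\to[0,\infty)$ is *sub-root* if $\psi$ is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing.

A nonzero sub-root function has a unique positive fixed point $r^*$, and $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$ [2, Lemma 3.2].

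### 3.2 Main Results

Table 1 compares Theorem 4.1 with the earlier variance-sensitive bounds for suprema. In it, $\tilde F$ is the analogue of $F(Z)$ for $u$ draws with replacement, and $\Sigma^2=\sup_h\sum_{i\in Z}h^2(i)$.

**Table 1.** Bounds for a centered class with envelope $1$ and $\sigma^2=\sup_hV_n(h)$, when $u\le m$. The square-root term of each bound for $g$ is written as $\sqrt{2Vx/n_e}$.

| Result | Center | Variance factor $V$ | Tails |
|---|---|---|---|
| [18, Thm. 1] | $\mathbb Eg$ | $4n\sigma^2/n_e\ge16\sigma^2$ | sub-Gaussian, both |
| [18, Thm. 2] | $\mathbb E\tilde F/n_e\ge\mathbb Eg$ | $(u\sigma^2+2\mathbb E\tilde F)/n_e$ | Bennett, upper |
| [14, Prop. 2.5] | $\mathbb Eg$ | $64\,\mathbb E\Sigma^2/n_e\ge64\sigma^2$ | Bernstein, upper |
| [10, Thm. 2] | $\mathbb Eg$ | $\frac{81}2\min\{n\sigma^2/n_e,1\}\ge40\sigma^2$ | sub-Gaussian, upper |
| [20, Thm. 4.1] | $\mathbb Eg$ plus a term in $\mathcal H^2$ | $\frac{219}2\sigma^2n_e/u\ge54\sigma^2$ | Bernstein, upper |
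| **Theorem 4.1** | $\mathbb Eg$ | $\gamma_n(\sigma^2+2\mathbb Eg)$ | Bennett upper, Bernstein lower |

Polaczyk's Bennett-type bound [14, Theorem 2.2] is

$$\Pr[F\ge\mathbb EF+t]\le2\exp\Big(-\frac t{36}\log\Big(1+\frac t{46\,\mathbb E\tilde\Sigma^2}\Big)\Big),$$

where $\tilde\Sigma^2$ is the with-replacement version of $\Sigma^2$ and $\mathbb E\tilde\Sigma^2\ge\mathbb E\Sigma^2$.

## 4 Concentration and Excess Risk Bounds for Generic Transductive Learning

### 4.1 Concentration Inequality for the Test–Train Process

**Theorem 4.1** (Bousquet's inequality without replacement). Let $u,m\ge2$ and $b,\sigma>0$. Let $\mathcal H$ be a nonempty class of functions on $[n]$ with $|h^\circ|\le b$ and $V_n(h)\le\sigma^2$ for all $h\in\mathcal H$. Put

$$g=g(\mathcal H,Z),\qquad v=\gamma_n\big(\sigma^2+2b\,\mathbb Eg\big).$$

Then, for all $\lambda,t\ge0$,

$$\log\mathbb E\exp\Big(\frac{\lambda n_e}b(g-\mathbb Eg)\Big)\le\frac{n_ev}{b^2}\,\phi(\lambda),\tag{4.1}$$

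$$\Pr[g\ge\mathbb Eg+t]\le\exp\Big(-\frac{n_ev}{b^2}\,\phi^*\Big(\frac{bt}v\Big)\Big).\tag{4.2}$$

For every $x>0$, each of the following holds with probability at least $1-e^{-x}$:

$$g\le\mathbb Eg+\sqrt{\frac{2vx}{n_e}}+\frac{bx}{3n_e},\tag{4.3}$$

$$g\ge\mathbb Eg-\sqrt{\frac{2vx}{n_e}}-\frac{4bx}{n_e}.\tag{4.4}$$

Note that $\mathbb Eg\ge0$ by Jensen's inequality, so $v>0$.

**Proposition 4.2** (Optimality).

1. For every $u,m$, inequality (4.1) fails if $\gamma_n$ is replaced by a number smaller than $n/(n-1)$.
2. Let $a_1,a_2,a_3>0$ and $\epsilon_n\to0$. Suppose that
$$\log\mathbb Ee^{\lambda n_e(g-\mathbb Eg)}\le(1+\epsilon_n)\,n_e\,(a_1\sigma^2+a_2\mathbb Eg)\,\frac{\phi(a_3\lambda)}{a_3^2}$$
for all $\lambda\ge0$, all $u,m$, and all classes as in Theorem 4.1 with $b=1$. Then $a_1\ge1$ and $a_3\ge1$. If $a_1=1$, then $a_2\ge2$.

**Proof roadmap for Theorem 4.1.** Assume $u\le m$. Tilt the law of $Z$ by $e^{\lambda F}$, delete a random element of $Z$, and call the remainder $T$. Given $T$, the deleted element has a tilted law $P_T$, which we compare with the uniform law $U_T$ on $\bar T$.

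- **Factorize the entropy.** Lemma B.1 bounds the entropy of the tilt by relative entropies of $P_T$ with respect to mixtures of $P_T$ and $U_T$. The mixing produces the finite-population correction.
- **Bound the one-step entropies.** Lemma B.3 controls them by the shift in the mean of the increment $F(T\cup\{i\})-F(T)$, and by a weighted average of its variances under $U_T$ and $P_T$.
- **Return to $\sigma^2$.** In Lemma B.4, the variance under $U_T$ is charged to the values of a maximizing function outside $Z$. The variance under $P_T$ is charged to its values inside $Z$. The weights make the two parts add up to its full-sample variance, so no squared class is needed.
- **Integrate.** These estimates give a differential inequality that the right side of (4.1) solves exactly.

### 4.2 Comparison with earlier bounds

We have $n_e<u$ and $\mathbb EF\le\mathbb E\tilde F$ [18, Lemma 3]. Hence Theorem 4.1 implies [18, Theorem 2] up to the factor $\gamma_n$. It lowers the center to the true mean, and for a balanced split it halves the coefficient of $\sigma^2$.

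If $n\to\infty$, $b\,\mathbb Eg=o(\sigma^2)$ and $b^2x=o(n_e\sigma^2)$, the deviation in (4.3) is $(1+o(1))\,\sigma\sqrt{2x/n_e}$. Apart from [18, Theorem 2], every earlier bound in Table 1 then has a variance factor that is asymptotically at least 16 times larger. The next example shows a gain in order over all the earlier bounds of Section 3.2 at once.

**Example 4.3.** Let $n=j^3$ and $u=j^2$, with $j\to\infty$ and $x$ fixed. Fix $A\subset[n]$ with $|A|=j^2$, and let

$$\mathcal H=\big\{\tfrac12(\mathbf 1_A-\mathbf 1_C+\mathbf 1_{C'}):\ |C|=j^2,\ |C'|=j\big\}.$$

We may take $b=1$, and $\sigma^2\asymp1/j$. The supremum is attained when $C\cap Z=\emptyset$ and $C'\subset Z$, so $2F(Z)=|Z\cap A|+j-1$. Thus $\mathbb EF\asymp j$, and $F$ has standard deviation of order $\sqrt j$. Theorem 4.1 bounds $F-\mathbb EF$ by $\mathcal O(\sqrt j)$, which is the correct order.

Each earlier bound allows a deviation of order at least $j$:

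- For [18, Theorem 1] and [10], we have $n\sigma^2\asymp n_e\asymp j^2$.
- For [14] and [20], taking $C=Z$ gives $\mathbb E\Sigma^2\gtrsim j^2$, with or without centering. The squared-class term in [20] is a constant multiple of $\mathbb E\sup_h(\mathcal L_u-\mathcal L_n)(h^2)$, which is therefore of order one.
- For [18, Theorem 2], let $R$ count the indices drawn at least twice in $u$ draws with replacement. Putting these indices in $C'$ gives $2(\mathbb E\tilde F-\mathbb EF)\ge\mathbb E\min\{j,R\}$. We have $\mathbb ER\sim j/2$, and $\operatorname{Var}R\le\mathbb ER$ by negative association of multinomial counts. So the center is too large by order $j$.

Finite-population corrections for a single function go back to Serfling [16]; see also [1, 7].

### 4.3 Transductive Local-Complexity Bound

**Theorem 4.4.** Let $\mathcal H$ be a nonempty class with $|h^\circ|\le b$. Let $\tau:\mathcal H\to[0,\infty)$ and $B>0$ satisfy $V_n(h)\le B\tau(h)$, and put $\mathcal H(r)=\{h\in\mathcal H:\tau(h)\le r\}\cup\{0\}$. Let $\psi$ be sub-root with positive fixed point $r^*$, and suppose that

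$$\mathbb Eg(\mathcal H(r),Z)\le\psi(r)\qquad\text{for all }r\ge r^*.$$

Fix $K_0\ge1$ and $x>0$. With probability at least $1-e^{-x}$, every $h\in\mathcal H$ satisfies

$$\mathcal L_u(h)-\mathcal L_m(h)\le\max\Big\{\frac{\tau(h)}{K_0},\ 32K_0r^*+(4K_0B+3b)\frac{\gamma_nx}{n_e}\Big\}.\tag{4.5}$$

**Proof roadmap for Theorem 4.4.** As in [2, 11, 20], we shrink each function according to $\tau(h)$ and apply concentration once. An integral form of peeling bounds the expectation of the shrunken supremum.

The corresponding result [20, Theorem 4.2] assumes $|h|\le H_0$. It also assumes a sub-root majorant $\psi_{u,m}$, with fixed point $r_{u,m}$, for both the localized classes and their squares. These hypotheses imply ours with $B=1$, $b=2H_0$ and $\psi=2\psi_{u,m}$, so that $r^*\le4r_{u,m}$. The coefficient of $r_{u,m}$ falls from more than $1241K_0$ to $128K_0$. The coefficient of $x/\min\{u,m\}$ falls from $1752K_0+32H_0+\sqrt{219}$ to at most $(8K_0+12H_0)\gamma_n$.

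### 4.4 Excess Risk Bound for Generic Transductive Learning

**Assumption 1.**

1. The losses satisfy $0\le\ell_f\le L_0$ for all $f\in\mathcal F$, and some $f_n^*\in\mathcal F$ minimizes $\mathcal L_n(\ell_f)$.
2. For some $B>0$, every $h$ in $\Delta^*=\{\ell_f-\ell_{f_n^*}:f\in\mathcal F\}$ satisfies $V_n(h)\le B\mathcal L_n(h)$.

**Theorem 4.5.** Suppose Assumption 1 holds, and put $\Delta^*(r)=\{h\in\Delta^*:\mathcal L_n(h)\le r\}$. Let $\psi$ be sub-root with positive fixed point $r^*$, and suppose that

$$\max\big\{\mathbb Eg(\Delta^*(r),Z),\ \mathbb Eg(-\Delta^*(r),Z)\big\}\le\psi(r)\qquad\text{for all }r\ge r^*.$$

For every $x>0$, with probability at least $1-2e^{-x}$, every minimizer $\hat f_m$ of the training loss satisfies

$$\mathcal E(\hat f_m)\le\Big(1+\frac mn\Big)\Big(32r^*+(4B+6L_0)\frac{\gamma_nx}{n_e}\Big).\tag{4.6}$$

**Proof roadmap for Theorem 4.5.** Apply Theorem 4.4 with $K_0=1$ to $\Delta^*$ and to $-\Delta^*$. The first event bounds the test loss of $\hat f_m$ from above. The second bounds the test loss of every competitor from below.

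Compared with [20, Theorem 4.4], this result needs no second fixed point for pairwise loss differences, no squared classes, and no test-loss minimizer.

## 5 Application to Kernel Classes

Let $K$ be a positive semidefinite kernel with RKHS $\mathcal H_K$, and put $\Phi_i=K(\cdot,\mathbf x_i)-\frac1n\sum_jK(\cdot,\mathbf x_j)$. Assume $b=\max_i\|\Phi_i\|_{\mathcal H_K}>0$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of the matrix $(\langle\Phi_i,\Phi_j\rangle/n)_{i,j}$.

**Corollary 5.1.** Put $\mu^2=\frac n{(n-1)n_e}\sum_i\hat\lambda_i$, with $\mu\ge0$. For every $x>0$, with probability at least $1-e^{-x}$,

$$\Big\|\frac1u\sum_{i\in Z}K(\cdot,\mathbf x_i)-\frac1m\sum_{i\in\bar Z}K(\cdot,\mathbf x_i)\Big\|_{\mathcal H_K}\le\mu+\sqrt{\frac{2\gamma_n(\hat\lambda_1+2b\mu)x}{n_e}}+\frac{bx}{3n_e}.$$

*Proof.* The left side is $g(\mathcal H,Z)$ for the unit ball $\mathcal H$ of $\mathcal H_K$. For this class $h^\circ(i)=\langle h,\Phi_i\rangle$, so $|h^\circ|\le b$ and $V_n(h)\le\hat\lambda_1$. Summing (A.1) over an orthonormal basis of the span of the $\Phi_i$ gives $\mathbb Eg^2=\mu^2$. Hence $\mathbb Eg\le\mu$, and (4.3) applies. ∎

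For bounded $b$ and fixed $x$, the right side is

$$n_e^{-1/2}\Big(\big(\textstyle\sum_i\hat\lambda_i\big)^{1/2}+(2\hat\lambda_1x)^{1/2}+o(1)\Big)\qquad\text{as }n_e\to\infty .$$

This is the Gaussian concentration bound for a vector with the same covariance, with the same constants. It gives an explicit upper bound on the critical value of the kernel two-sample permutation test for any ratio of sample sizes.

## 6 Conclusion

Under a uniformly random split, the test–train supremum obeys Bousquet's inequality with sample size $um/n$, up to a factor $1+8/n$ in the variance. The upper-tail constants are asymptotically optimal. Transductive localization can therefore be carried out from the expected test–train supremum alone.

## References

[1] R. Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli* 21, 2015.

[2] P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.

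[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 2002.

[5] M. Cryan, H. Guo and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.* 49, 2021.

[6] F. Gao and N. Privault. Clark formula and logarithmic Sobolev inequalities for Bernoulli measures. *C. R. Math. Acad. Sci. Paris* 336, 2003.

[7] E. Greene and J. Wellner. Exponential bounds for the hypergeometric distribution. *Bernoulli* 23, 2017.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[9] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 2005.

[10] G. Maillard and A. Saumard. Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415, 2026.

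[11] P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.* 9, 2000.

[12] J. Melbourne, S. Talukdar, S. Bhaban, M. Madiman and M. Salapaka. The differential entropy of mixtures: new bounds and applications. arXiv:1805.11257.

[13] T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. arXiv:2004.11197.

[14] B. Polaczyk. Concentration bounds for sampling without replacement and Hoeffding statistics. arXiv:2301.03096, 2023.

[15] E. Rio. Une inégalité de Bennett pour les maxima de processus empiriques. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.

[16] R. Serfling. Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2, 1974.

[17] M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.* 126, 1996.

[18] I. Tolstikhin, G. Blanchard and M. Kloft. Localized complexities for transductive learning. *COLT*, 2014. arXiv:1411.7200.

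[19] Y. Yang. Improved generalization bounds for transductive learning by transductive local complexity and its applications. arXiv:2309.16858.

[20] Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.

## Appendix A. Mathematical Tools

We use the chain rule and the joint convexity of relative entropy, and the classical variance formula

$$\operatorname{Var}[h(Z)]=\frac{um}{n-1}V_n(h).\tag{A.1}$$

**Lemma A.1** (Chernoff bounds, [3, Chapter 2]). Let $W$ be a centered random variable, and let $V,c>0$.

1. If $\log\mathbb Ee^{\lambda W}\le V\phi(\lambda)$ for $\lambda\ge0$, then $\Pr[W\ge t]\le\exp(-V\phi^*(t/V))$ for $t\ge0$.
2. If $\log\mathbb Ee^{\lambda W}\le\frac{V\lambda^2}{2(1-c\lambda)}$ for $0\le\lambda<1/c$, then $\Pr[W>\sqrt{2Vx}+cx]\le e^{-x}$ for $x>0$.

The first hypothesis implies the second with $c=1/3$.

The next lemma is in the spirit of the two-point entropy bounds of [6]. The integral identities in its proof are known [12, 13].

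**Lemma A.2** (Skewed relative entropy). Let $P,U$ be strictly positive probability measures on a finite set, and let $0\le s\le1/2$. Then

$$\mathrm{KL}\big(P\,\|\,sP+(1-s)U\big)\le(1-s)^2\big[(1-2s)\,\mathrm{KL}(P\|U)+2s\,\mathrm{KL}(U\|P)\big].$$

*Proof.* We may assume $s>0$. Put $\rho=dP/dU$ and

$$\chi(r)=\mathbb E_U\frac{(\rho-1)^2}{1+r(\rho-1)},$$

which is a convex function of $r\in[0,1]$. Since $\mathbb E_U(\rho-1)=0$,

$$\frac d{dr}\mathrm{KL}(P\|rP+(1-r)U)=-(1-r)\chi(r),\qquad\frac d{dr}\mathrm{KL}(U\|rP+(1-r)U)=r\chi(r).$$

So the right side of the claim minus the left side equals $\int_0^1k(r)\chi(r)\,dr$, where

$$k(r)=(1-s)^2\big[(1-2s)(1-r)+2sr\big]-(1-r)\mathbf 1_{\{r>s\}}.$$

Both terms of $k$ have integral $(1-s)^2/2$ and first moment $(1-s)^2(1+2s)/6$. Hence $k$ integrates every affine function to zero.

The function $k$ is nonnegative on $[0,s]$, affine on $(s,1]$, and positive at $1$. Thus $\{k<0\}$ is a nonempty interval $(s,r_0)$. Let $L$ be the affine function equal to $\chi$ at $s$ and $r_0$. By convexity, $k(\chi-L)\ge0$ on $[0,1]$. Therefore $\int k\chi=\int k(\chi-L)\ge0$. ∎

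## Appendix B. Detailed Proofs

We first make three reductions for Theorem 4.1.

- Replacing $(\mathcal H,Z)$ by $(-\mathcal H,\bar Z)$ exchanges $u$ and $m$ and preserves $g$. So we assume $u\le m$.
- Replacing $h$ by $h^\circ/b$, we assume $h([n])=0$ and $|h|\le1$.
- Replacing $\mathcal H$ by its closure in $\mathbb R^n$, we assume that all suprema are attained.

These assumptions remain in force through Section B.4. For each $A\subseteq[n]$, fix $h_A\in\mathcal H$ with $h_A(A)=F(A)$. Put

$$M=m+1,\qquad p=\frac{u-1}n,\qquad q=\frac Mn=1-p,\qquad s_l=\frac l{M+l}.$$

Then $0=s_0<s_1<\dots<s_{u-1}=p<1/2$.

Let $\pi$ be the uniform law on the $u$-subsets of $[n]$, and let $\nu$ be any strictly positive law on them. Under $\mathbb E_\nu$, we draw $Z\sim\nu$, choose $I$ uniformly in $Z$, and put $T=Z\setminus\{I\}$. The set $\bar T$ has $M$ elements. Let $U_T$ be the uniform law on $\bar T$, and let $P_T$ be the law of $I$ given $T$. Thus $P_T(i)\propto\nu(T\cup\{i\})$ for $i\in\bar T$. A plain $\mathbb E$ refers to $\pi$.

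### B.1 Entropy Factorization

The decomposition of entropy by subset size is also used in [5]. Here we keep the mixture structure at each size.

**Lemma B.1.** We have

$$\mathrm{KL}(\nu\|\pi)\le\sum_{l=0}^{u-1}\mathbb E_\nu\,\mathrm{KL}\big(P_T\,\|\,s_lP_T+(1-s_l)U_T\big).\tag{B.1}$$

*Proof.* List $Z$ in uniformly random order $I_1,\dots,I_u$, and take $I=I_u$. Put $A_j=\{I_1,\dots,I_j\}$. Let $\mathbb E_j$ denote expectation given $I_1,\dots,I_j$, and let $P^j$ be the corresponding conditional law of $I_{j+1}$. Random ordering does not change the relative entropy, so the chain rule gives

$$\mathrm{KL}(\nu\|\pi)=\sum_{j=0}^{u-1}\mathbb E_\nu\,\mathrm{KL}\big(P^j\,\|\,\mathrm{Unif}(\bar A_j)\big).$$

Fix $j$ and put $l=u-1-j$. By exchangeability, each of $I_{j+1},\dots,I_u$ has conditional law $P^j$. In particular $P^j=\mathbb E_jP_T$.

For $i\notin A_j$, the conditional probability that $i\in T$ is $lP^j(i)$. The conditional probability that $i\notin T$ is $M\,\mathbb E_jU_T(i)$. These add up to one, and $|\bar A_j|=M+l$. Hence

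$$\mathrm{Unif}(\bar A_j)=\mathbb E_j\big[s_lP_T+(1-s_l)U_T\big].$$

Joint convexity of relative entropy now gives (B.1). ∎

Define

$$C_2=\sum_{l=0}^{u-1}(1-s_l)^2,\qquad C_3=\sum_{l=0}^{u-1}(1-s_l)^2(1-4s_l),$$

and put $D_+=\mathbb E_\nu\mathrm{KL}(P_T\|U_T)$ and $D_-=\mathbb E_\nu\mathrm{KL}(U_T\|P_T)$. Lemmas A.2 and B.1 give

$$\mathrm{KL}(\nu\|\pi)\le\frac{C_2}2(D_++D_-)+\frac{C_3}2(D_+-D_-)\le C_2\max\{D_+,D_-\}.\tag{B.2}$$

**Lemma B.2** (The coefficients). Put $\delta=C_2-uq$. Then $\delta>0$, and

$$0\le\frac{C_3}q\le uq-\frac83\delta,\qquad\frac{C_2}{\gamma_n}+4\delta\le n_e .$$

*Proof.* *Step 1. Compute $\delta$.* Put $t_l=1-s_l$ and $\Delta_l=s_l-s_{l-1}=t_{l-1}t_l/M$. All sums in this proof run over $1\le l\le u-1$, so $\sum\Delta_l=p$. Since $t_l^2=M\Delta_l-t_l\Delta_l$,

$$C_2=1+Mp-p+\sum s_l\Delta_l=uq+\sum s_l\Delta_l .$$

Thus $\delta=\sum s_l\Delta_l\le p^2$. Telescoping and Cauchy–Schwarz give

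$$2\delta=p^2+\sum\Delta_l^2\ge\frac{p^2u}{u-1}=\frac{pu}n .$$

In particular $upq\le2M\delta$.

*Step 2. Bound $C_3$.* The function $(1-s)^2(1-4s)$ decreases on $[0,1/2]$, and $s_u=u/(n+1)<1/2$. Compare the sum defining $C_3$ with the integral over $l\in[0,u]$ and substitute $s=l/(M+l)$. This gives

$$C_3\ge M\int_0^{s_u}(1-4s)\,ds=Ms_u(1-2s_u)\ge0 .$$

Next, $t_l^2=M\Delta_l\,t_l/t_{l-1}\ge\frac{M^2}{M+1}\Delta_l$. Since $C_3=uq+\delta-4\sum s_lt_l^2$,

$$uq^2-C_3\ge-upq-\delta+\frac{4M^2}{M+1}\delta\ge\Big(2M-5+\frac4{M+1}\Big)\delta .$$

For $M\ge4$, the last factor exceeds $3$. For $M=3$, we have $u=m=2$ and $q=3/4$, and the factor is $2=\frac83q$. In both cases $uq^2-C_3\ge\frac83q\delta$.

*Step 3. Prove the last inequality.* Put $\delta'=n\delta/u$. Since $u\le m$,

$$\delta'\le\frac{u-1}u\cdot\frac{u-1}{u+m}\le\frac{(m-1)^2}{2m^2},\qquad\gamma_n\ge\frac{m+4}m .$$

After multiplication by $n/u$, it suffices to show $\frac m{m+4}(m+1+\delta')+4\delta'\le m$. This is equivalent to $\delta'(5m+16)\le3m$, which follows from

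$$6m^3-(m-1)^2(5m+16)=m(m-3)^2+18m-16>0.\qquad∎$$

### B.2 One-Step Estimates

For $\lambda>0$, put

$$\kappa(\lambda)=\frac{\int_0^1(2s-1)e^{\lambda s}\,ds}{\int_0^1e^{\lambda s}\,ds}=1+\frac2{e^\lambda-1}-\frac2\lambda=\sum_{j\ge1}\frac{4\lambda}{\lambda^2+4\pi^2j^2}.$$

The last equality is the partial fraction expansion of $\coth$. It shows that $\kappa>0$ and that $\kappa(\lambda)/\lambda$ decreases. We also need

$$\Psi(\lambda):=\int_0^\lambda te^t\,dt=\tfrac12\lambda(e^\lambda-1)(1+\kappa(\lambda)),\qquad(e^\lambda-1)\Big(1-\frac83\kappa(\lambda)\Big)\le2.\tag{B.3}$$

The identity follows from the definition of $\kappa$. The left side of the inequality equals

$$\sum_{j\ge1}\frac{11-5j}{3\,(j+1)!}\lambda^j\le\Big(\lambda-\frac{\lambda^4}{40}\Big)+\frac{\lambda^2-\lambda^3}{18}\le\frac34\,10^{1/3}+\frac1{18}<2 .$$

**Lemma B.3.** Let $U$ be the uniform law on a finite set, and let $a\ge1$. Let $Y$ be a function on this set with

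$$\max Y-\min Y\le2,\qquad\max Y-\mathbb E_UY\le a/q .$$

For $\lambda>0$, let $P\propto e^{\lambda Y}U$, and put

$$J=\mathbb E_PY-\mathbb E_UY,\qquad\mathcal V=q\operatorname{Var}_UY+p\operatorname{Var}_PY .$$

Then $\mathrm{KL}(P\|U)+\mathrm{KL}(U\|P)=\lambda J$, and

$$J\le\mathcal V\int_0^\lambda e^{at}\,dt,\qquad\max\{\mathrm{KL}(P\|U),\mathrm{KL}(U\|P)\}\le\mathcal V\int_0^\lambda te^{at}\,dt.\tag{B.4}$$

If $a=1$, then also

$$\mathrm{KL}(P\|U)-\mathrm{KL}(U\|P)\le\lambda\kappa(\lambda)J/q.\tag{B.5}$$

*Proof.* *Step 1. Express all quantities through the tilted variance.* We may assume that $Y$ is not constant. Let $w(t)>0$ be the variance of $Y$ under the law proportional to $e^{tY}U$. It is the second derivative of $\log\mathbb E_Ue^{tY}$, so

$$J=\int_0^\lambda w(t)\,dt,\quad\mathrm{KL}(P\|U)=\int_0^\lambda t\,w(t)\,dt,\quad\mathrm{KL}(U\|P)=\int_0^\lambda(\lambda-t)\,w(t)\,dt .$$

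This proves the identity. The derivative $w'(t)$ is the third central moment of the tilted law, and the tilted mean increases with $t$. Hence

$$-2w(t)\le w'(t)\le\frac aq\,w(t)\qquad(t\ge0).\tag{B.6}$$

*Step 2. Compare level sets.* Let $0\le t_1\le t_2\le\lambda$. By (B.6), the weighted AM–GM inequality, and $2p\le a$,

$$w(t_1)^qw(t_2)^p\le w(0)^qw(\lambda)^p\,e^{at_1+2p(\lambda-t_2)}\le\mathcal V\,e^{a(\lambda-(t_2-t_1))}.$$

Thus $w\le\mathcal Ve^{a\lambda}$ on $[0,\lambda]$. Moreover, for $z\in[0,\lambda]$, the set $\{t\in[0,\lambda]:w(t)>\mathcal Ve^{az}\}$ has diameter at most $\lambda-z$.

So for every $y>0$, the measure of $\{t\in[0,\lambda]:w(t)>y\}$ is at most that of $E_y=\{t\in[0,\lambda]:\mathcal Ve^{at}>y\}$. The set $E_y$ is empty or an interval ending at $\lambda$. Therefore the integrals of both $t$ and $\lambda-t$ over $\{w>y\}$ are at most $\int_{E_y}t\,dt$. Integrating these comparisons over $y>0$ proves (B.4).

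*Step 3. Bound the asymmetry.* For $a=1$, (B.6) shows that $w(t)e^{-t/q}$ is nonincreasing. Chebyshev's integral inequality with weight $e^{t/q}$ gives

$$\frac{\int_0^\lambda(2t-\lambda)w(t)\,dt}{\int_0^\lambda w(t)\,dt}\le\frac{\int_0^\lambda(2t-\lambda)e^{t/q}\,dt}{\int_0^\lambda e^{t/q}\,dt}=\lambda\kappa(\lambda/q)\le\frac{\lambda\kappa(\lambda)}q .$$

This is (B.5). ∎

### B.3 The Variance of the Increments

For $|T|=u-1$ and $i\in\bar T$, put $X_T(i)=F(T\cup\{i\})-F(T)$. In the independent case, comparing such increments with maximizing functions is the method of Rio [15], Bousquet [4], and Klein and Rio [9]. Without replacement, the increments can have negative conditional mean, and the finite-population correction must be preserved.

**Lemma B.4.** For every $T$, we have $|X_T|\le1$ and $\mathbb E_{U_T}X_T\ge-p/q$. Put

$$\bar{\mathcal V}=\mathbb E_\nu\big[q\operatorname{Var}_{U_T}X_T+p\operatorname{Var}_{P_T}X_T\big],\qquad\bar J=\mathbb E_\nu\big[\mathbb E_{P_T}X_T-\mathbb E_{U_T}X_T\big].$$

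Then

$$n_e\bar{\mathcal V}+2uq\,\bar J\le n_e\sigma^2+2\,\mathbb E_\nu F(Z).\tag{B.7}$$

*Proof.* *Proof outline.* We prove one inequality for each pair $(T,i)$. We then average its left side given $T$ and its right side given $Z$.

*Step 1. Relate the increments to a maximizer.* Fix $T$. Write $X=X_T$, and write $\langle\cdot\rangle$ for $\mathbb E_{U_T}$. The bound $|X|\le1$ follows from $|h|\le1$. Since $X\ge h_T$ on $\bar T$ and $h_T(\bar T)=-F(T)$,

$$\langle X\rangle\ge-\frac{F(T)}M\ge-\frac{u-1}M=-\frac pq.\tag{B.8}$$

Fix $i\in\bar T$ and let $h=h_{T\cup\{i\}}$. Define

$$\eta=F(T)-h(T),\qquad d(j)=F(T\cup\{j\})-h(T\cup\{j\})\quad(j\in\bar T).$$

Then $\eta\ge0$, $d\ge0$, $d(i)=0$, and

$$h=X+\eta-d\quad\text{on }\bar T.\tag{B.9}$$

By (B.8), $\langle h\rangle=(\eta-F(T))/M\le\eta/M+\langle X\rangle$. Averaging (B.9) therefore gives $\langle d\rangle\ge\eta m/M$. So the number $\zeta=M\langle d\rangle/m$ satisfies $\zeta\ge\max\{\eta,\langle d\rangle\}$.

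*Step 2. Compare second moments.* Put

$$Q=qU_T+p\delta_i,\qquad\epsilon=\max\{0,-\langle X\rangle\},\qquad\beta=\frac1{1+q\epsilon}.$$

By (B.9) and $|X|\le1$,

$$\mathbb E_Q[X(h-X)]=\eta\big(q\langle X\rangle+pX(i)\big)-q\langle dX\rangle\ge-(q\epsilon+p+q)\zeta=-\zeta/\beta .$$

Expanding $(h-\beta X)^2\ge0$ gives

$$h^2\ge X^2-(1-\beta)^2X^2+2\beta X(h-X).$$

Here $(1-\beta)^2X^2\le q^2\epsilon^2\le q\langle X\rangle^2$. Taking $\mathbb E_Q$, we obtain

$$q\operatorname{Var}_{U_T}X+pX(i)^2=\mathbb E_QX^2-q\langle X\rangle^2\le\mathbb E_Qh^2+2\zeta .$$

We have $n_e\zeta=uq\langle d\rangle$. By (B.9), $\langle d\rangle=(h(i)-\langle h\rangle)-(X(i)-\langle X\rangle)$. Hence

$$n_e\big[q\operatorname{Var}_{U_T}X+pX(i)^2\big]+2uq\big(X(i)-\langle X\rangle\big)\le n_e\mathbb E_Qh^2+2uq\big(h(i)-\langle h\rangle\big).\tag{B.10}$$

*Step 3. Average.* Take $i=I$ and apply $\mathbb E_\nu$. Conditioning on $T$ and using $\mathbb E_{P_T}X^2\ge\operatorname{Var}_{P_T}X$, we see that the left side of (B.10) has mean at least $n_e\bar{\mathcal V}+2uq\bar J$.

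On the right side, $h=h_Z$ depends only on $Z$, and

$$\mathbb E_Qh^2=\frac1n\Big(\sum_{j\notin Z}h^2(j)+u\,h^2(I)\Big),\qquad uq\big(h(I)-\langle h\rangle\big)=\frac un\big(m\,h(I)+F(Z)\big).$$

Given $Z$, the index $I$ is uniform in $Z$. The conditional means of these two expressions are therefore $V_n(h_Z)\le\sigma^2$ and $F(Z)$. This proves (B.7). ∎

### B.4 Proof of Theorem 4.1

*Proof outline.* We bound the entropy of the tilted law once by $\bar{\mathcal V}$ and once by $\bar J$. A suitable sum of the two bounds matches (B.7).

Put

$$G(\lambda)=\log\mathbb Ee^{\lambda(F(Z)-\mathbb EF)},\qquad S=n_e\sigma^2+2\,\mathbb EF .$$

By (3.1), $\gamma_nS=n_ev$.

*Step 1. Derive two entropy bounds.* Fix $\lambda>0$ and take $\nu\propto e^{\lambda F}\pi$. Write $\omega=e^\lambda-1$, $\kappa=\kappa(\lambda)$ and $\Psi=\Psi(\lambda)$. Then

$$H:=\mathrm{KL}(\nu\|\pi)=\lambda G'-G,\qquad\mathbb E_\nu F=\mathbb EF+G',\qquad P_T\propto e^{\lambda X_T}U_T .$$

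By Lemma B.4, $\max X_T-\mathbb E_{U_T}X_T\le1+p/q=1/q$. So Lemma B.3 applies to $Y=X_T$ with $a=1$. Averaging its conclusions over $T$ and using (B.2) gives

$$H\le C_2\Psi\bar{\mathcal V},\qquad0\le\bar J\le\omega\bar{\mathcal V}.\tag{B.11}$$

By (B.2), (B.5) and Lemma B.2, we also have

$$H\le\frac\lambda2\Big(C_2+\frac{C_3}q\kappa\Big)\bar J\le\frac\lambda2\Big(uq(1+\kappa)+\delta\Big(1-\frac83\kappa\Big)\Big)\bar J .$$

From (B.3) and (B.11), $(1-\frac83\kappa)\bar J\le2\bar{\mathcal V}$ and $\lambda\omega\le2\Psi$. Multiplying the last display by $2\omega$ therefore yields

$$2\omega H\le\Psi\big(2uq\bar J+4\delta\bar{\mathcal V}\big).\tag{B.12}$$

*Step 2. Combine them.* Divide the first bound in (B.11) by $\gamma_n$ and add (B.12). By Lemma B.2 and (B.7),

$$\Big(\frac1{\gamma_n}+2\omega\Big)(\lambda G'-G)\le\Psi\big(n_e\bar{\mathcal V}+2uq\bar J\big)\le\Psi\,(S+2G').\tag{B.13}$$

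*Step 3. Integrate.* This step follows [4]. The function $G_0=\gamma_nS\phi$ satisfies $G_0'=\gamma_nS\omega$ and $\lambda G_0'-G_0=\gamma_nS\Psi$. So it makes the two outer terms of (B.13) equal.

Put $R=G-G_0$ and $\Lambda(\lambda)=\lambda/\gamma_n+2\phi(\lambda)$. Then $\Lambda'=1/\gamma_n+2\omega$ and $\lambda\Lambda'-2\Psi=\Lambda$. Subtracting the equation for $G_0$ from (B.13) gives $\Lambda R'\le\Lambda'R$. Hence $R/\Lambda$ is nonincreasing on $(0,\infty)$. It tends to $0$ as $\lambda\downarrow0$, because $R=\mathcal O(\lambda^2)$ and $\Lambda\ge\lambda/\gamma_n$.

Thus $G\le G_0$, which is (4.1). Lemma A.1 and (3.1) give (4.2) and (4.3).

*Step 4. Prove the lower tail.* Fix $0<\lambda<1/4$ and take $\nu\propto e^{-\lambda F}\pi$, so that $\mathbb E_\nu F\le\mathbb EF$. Lemma B.3 applies to $Y=-X_T$ with $a=2$. Together with (B.2), it gives

$$-\bar J\le\frac{e^{2\lambda}-1}2\,\bar{\mathcal V}\le\frac\lambda{1-\lambda}\,\bar{\mathcal V},\qquad\mathrm{KL}(\nu\|\pi)\le C_2\frac{\lambda^2e^{2\lambda}}2\,\bar{\mathcal V}.$$

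Since $2uq=2n_eM/m\le3n_e$, inequality (B.7) implies $n_e\bar{\mathcal V}\,\frac{1-4\lambda}{1-\lambda}\le S$. We also have $C_2\le\gamma_nn_e$ and $(1-\lambda)e^{2\lambda}\le e^\lambda\le(1-4\lambda)^{-1}$. Therefore

$$\frac d{d\lambda}\,\frac{G(-\lambda)}\lambda=\frac{\mathrm{KL}(\nu\|\pi)}{\lambda^2}\le\frac{\gamma_nS}{2(1-4\lambda)^2}.$$

Integrating from $0$ gives $G(-\lambda)\le\frac{\gamma_nS\lambda^2}{2(1-4\lambda)}$. Lemma A.1 with $c=4$ proves (4.4). ∎

### B.5 Proof of Proposition 4.2

For part 1, take a single nonconstant function $h$ and $\sigma^2=V_n(h)$. Then $\mathbb Eg=0$, and (A.1) gives $\operatorname{Var}[n_eg]=\frac n{n-1}n_e\sigma^2$. Comparing the second-order terms of (4.1) at $\lambda=0$ proves the claim.

For part 2, let $n=j^2$ and $u=j$. Fix $A\subset[n]$ with $|A|=j$, and fix $\epsilon\in[0,1)$. Take

$$\mathcal H=\big\{(1-\epsilon)\mathbf 1_A+\epsilon\mathbf 1_C:\ C\subseteq A,\ |C|\le\sqrt j\big\},\qquad\sigma^2=\sup_{h\in\mathcal H}V_n(h).$$

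These functions take values in $[0,1]$, so $b=1$ is allowed. With $\xi=|Z\cap A|$,

$$n_eg=(1-\epsilon)(\xi-1)+\epsilon(1-1/j)\min\{\xi,\lfloor\sqrt j\rfloor\}.$$

Every factorial moment of $\xi$ is at most $1$ and tends to $1$ as $j\to\infty$. So $\xi$ converges in law to a Poisson variable of mean one, and its exponential moments are uniformly bounded. It follows that

$$n_e\mathbb Eg\to\epsilon,\qquad\log\mathbb Ee^{\lambda n_e(g-\mathbb Eg)}\to\phi(\lambda).$$

Also $n_e=j-1$ and $\sigma^2=((1-\epsilon)^2j+\mathcal O(\sqrt j))/j^2$, so $n_e\sigma^2\to(1-\epsilon)^2$. The assumed inequality thus gives

$$\phi(\lambda)\le\big(a_1(1-\epsilon)^2+a_2\epsilon\big)\frac{\phi(a_3\lambda)}{a_3^2}\qquad(\lambda\ge0).$$

Letting $\lambda\to\infty$ gives $a_3\ge1$. Letting $\lambda\to0$ gives $a_1(1-\epsilon)^2+a_2\epsilon\ge1$. At $\epsilon=0$ this says $a_1\ge1$. If $a_1=1$, it says $a_2\ge2-\epsilon$ for every $\epsilon\in(0,1)$, so $a_2\ge2$. ∎

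### B.6 Proof of Theorem 4.4

Put

$$y=\frac{\gamma_nx}{n_e},\qquad\rho=32K_0r^*+(4K_0B+3b)y,\qquad r=K_0\rho\ge r^*.$$

*Step 1. Rescale the class.* Let

$$\mathcal G=\Big\{\frac{r\,h}{\max\{r,\tau(h)\}}:h\in\mathcal H\Big\}\cup\{0\}.$$

This class has centered envelope at most $b$ and variance at most $Br$. We have $1/\max\{r,\tau(h)\}=\int_r^\infty\mathbf 1_{\{\tau(h)\le s\}}s^{-2}\,ds$ and $g(\mathcal H(s),Z)\ge0$. Therefore

$$\mu:=\mathbb Eg(\mathcal G,Z)\le r\int_r^\infty\frac{\mathbb Eg(\mathcal H(s),Z)}{s^2}\,ds\le r\int_r^\infty\frac{\sqrt{sr^*}}{s^2}\,ds=2\sqrt{rr^*}.$$

*Step 2. Apply concentration.* Use (4.3) and $\sqrt{4b\mu y}\le\mu+by$. With probability at least $1-e^{-x}$,

$$g(\mathcal G,Z)\le4\sqrt{rr^*}+\sqrt{2Bry}+\frac43by\le\Big(\frac\rho4+16K_0r^*\Big)+\Big(\frac\rho4+2K_0By\Big)+\frac43by\le\rho .$$

On this event, every $h\in\mathcal H$ satisfies

$$\mathcal L_u(h)-\mathcal L_m(h)\le\frac\rho r\max\{r,\tau(h)\}=\max\Big\{\rho,\frac{\tau(h)}{K_0}\Big\}.\qquad∎$$

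### B.7 Proof of Theorem 4.5

Put $\rho=32r^*+(4B+6L_0)\gamma_nx/n_e$ and $\mathcal D(h)=\mathcal L_u(h)-\mathcal L_m(h)$. Every $h\in\Delta^*$ has $\mathcal L_n(h)\ge0$ and $|h^\circ|\le2L_0$. Apply Theorem 4.4 to $\Delta^*$ and to $-\Delta^*$, with $\tau=|\mathcal L_n|$, $b=2L_0$ and $K_0=1$. With probability at least $1-2e^{-x}$,

$$|\mathcal D(h)|\le\max\{\mathcal L_n(h),\rho\}\qquad\text{for all }h\in\Delta^*.$$

Work on this event, and let $\hat h=\ell_{\hat f_m}-\ell_{f_n^*}$. Since $\mathcal L_m(\hat h)\le0$,

$$\mathcal L_n(\hat h)=\mathcal L_m(\hat h)+\frac un\mathcal D(\hat h)\le\frac un\max\{\mathcal L_n(\hat h),\rho\}.$$

As $u<n$, this forces $\mathcal L_n(\hat h)\le\rho$. Hence $\mathcal L_u(\hat h)\le\mathcal D(\hat h)\le\rho$.

For every $h\in\Delta^*$,

$$\mathcal L_u(h)=\mathcal L_n(h)+\frac mn\mathcal D(h)\ge\mathcal L_n(h)-\frac mn\big(\mathcal L_n(h)+\rho\big)\ge-\frac mn\rho .$$

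Therefore $\mathcal E(\hat f_m)=\mathcal L_u(\hat h)-\inf_{h\in\Delta^*}\mathcal L_u(h)\le(1+m/n)\rho$. ∎

## Appendix C. Limitations and Future Work

The best finite-sample factor in (4.1) lies between $n/(n-1)$ and $1+8/n$, and we have not determined it. The constant $4$ in (4.4) is not claimed to be optimal; Klein and Rio [9] obtain $1$ for independent samples. Our upper tail uses a two-sided envelope, whereas Bousquet's needs only an upper one.

Theorem 4.1 is not smaller than every earlier bound for every class. For example, the sub-Gaussian bound of [18] can be better for balanced splits when $b\,\mathbb Eg$ is much larger than $\sigma^2$.

Theorems 4.4 and 4.5 weaken the hypotheses and reduce the constants of their counterparts in [20]. They do not change the orders of the VC and kernel excess-risk rates obtained there. Sharp versions of Theorem 4.1 for stratified sampling and for general permutation statistics are natural next questions.
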